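# A Cut Condition for the Communication Cost of Decentralized Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Communication in decentralized learning is usually counted in rounds, and in each round every link carries a message. We determine how many messages each link actually needs, on every network and up to polylogarithmic factors. Let $m$ nodes hold $L$-smooth nonconvex losses with initial gap $\Delta$, and put $K=L\Delta/\epsilon^2$. A budget of $N_e$ messages on each link $e$ suffices to find an $\epsilon$-stationary point if and only if, up to such factors,
$$\sum_j\Big(\frac{K\,|S_j|}{m\,N(\partial S_j)}\Big)^2\lesssim 1$$
for all disjoint node sets $S_j$ of size at most $m/2$. Here $N(\partial S)$ is the total budget of the links leaving $S$. We also determine the least total number of messages on every network. The lower bounds hold for randomized protocols with messages of unlimited size. The upper bounds are attained by AdaTour, in which one token carrying four vectors moves through the network and each node uses its own adaptive matrix. AdaTour also has optimal sample complexity for stochastic and finite-sum problems. On a two-dimensional torus it sends $\tilde O(\sqrt m\,K)$ messages to leading order, where accelerated gossip sends $O(m^{3/2}K)$.

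## 1 Introduction

In decentralized learning, the $m\ge2$ nodes of a connected graph $G=(V,E)$ train a common model by exchanging messages with their neighbors. We consider the **stochastic** problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1m\sum_{i=1}^m f^i(x),\qquad f^i(x)=\mathbb E_{\xi\sim\mathcal D^i}f^i(x;\xi),\tag{1}$$
and the **finite-sum** problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1m\sum_{i=1}^m f^i(x),\qquad f^i(x)=\frac1n\sum_{k=1}^n f^i(x;\xi^i_k).\tag{2}$$
The losses are smooth and possibly nonconvex, and the data of different nodes may be unrelated.

Huang and Zhao (2024) asked for adaptive decentralized algorithms with lower sample and communication complexities for these problems. Their AdaMDOS and AdaMDOF combine variance reduction, gradient tracking and local adaptive matrices. The stated sample complexities are $\tilde O(\epsilon^{-3})$ and $O(\sqrt n\epsilon^{-2})$. Without adaptive matrices, DEAREST (Luo and Ye, 2022) attains both the optimal number of samples and the optimal worst-case number of rounds for Problem (2).

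All of these methods use every link in every round. The number of rounds measures latency, but decentralization was also meant to reduce load, especially at the busiest point of the network (Lian et al., 2017). A lower bound on rounds does not say which links must be used, or how often. This leaves the following question.

> *On a given network, which budgets of messages per link suffice to solve Problems (1) and (2)? Can these budgets be met with the optimal number of samples?*

**Table 1.** Leading terms for Problem (2) on the $\sqrt m\times\sqrt m$ torus, with $K=L\Delta/\epsilon^2$ and logarithms omitted. The sample lower bound is due to Peng et al. (2026).

| Method | Samples per node | Messages on the busiest link | Total messages |
|---|---|---|---|
| DEAREST (accelerated gossip) | $\sqrt{n/m}\,K$ | $\sqrt m\,K$ | $m^{3/2}K$ |
| PAGE (Li et al., 2021), summed over a spanning tree | $\sqrt{n/m}\,K$ | $K$ | $mK$ |
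| **AdaTour** | $\sqrt{n/m}\,K$ | $K/\sqrt m$ | $\sqrt m\,K$ |
| **Lower bound** | $\sqrt{n/m}\,K$ | $K/\sqrt m$ | $\sqrt m\,K$ |

We answer the question for every graph and for arbitrary local smoothness constants. Our contributions are as follows.

1. We characterize the feasible link budgets by a cut condition (Theorem 5.3). The constraints from disjoint cuts add in squares, so checking one cut at a time can be wrong by a polynomial factor.
2. We characterize the least total number of messages by a separation number of the graph (Theorem 5.5).
3. We give one algorithm that attains these bounds, allows uncoordinated local adaptive matrices, and has optimal sample complexity when the smoothness constants are equal (Theorem 5.1).
4. We evaluate the bounds on common networks. A two-dimensional torus needs no more messages than a bounded-degree expander, up to logarithms, although its spectral gap is smaller by a factor of order $m$.

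The general upper and lower bounds differ by polylogarithmic factors that do not depend on $\epsilon$. We count messages and make no claim about the least number of bits.

## 2 Related Works

### 2.1 Decentralized Optimization

Lower bounds on rounds split a hard chain function between distant nodes (Arjevani and Shamir, 2015; Scaman et al., 2017; Lu and De Sa, 2021). Tyurin and Richtárik (2024) treat arbitrary link delays. Tyurin (2026) relates bandwidth-limited running times to minimum cuts and Steiner tree packings. Our cut functional exploits the smoothness of each local loss and can be $\sqrt m$ times smaller than the inverse minimum cut.

Token methods use one link at a time. Examples are Walkman (Mao et al., 2020), AdaRWGD (Sun et al., 2022) and MC-SAG (Even, 2023). The nonconvex guarantee of MC-SAG is $K$ times the hitting time of the walk, up to logarithms, which is at least of order $mK$. With a central server, client sampling needs only $O(m+\sqrt m\,K)$ messages (Li et al., 2021; Tyurin et al., 2022). Our results identify the networks on which this saving survives.

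### 2.2 Variance Reduction and Lower Bounds

Our estimator descends from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Its dyadic form follows nested and tree-based variance reduction (Zhou et al., 2018; Asi et al., 2021). The exponent $3/2$ in its sampling probabilities is familiar from multilevel Monte Carlo (Rhee and Glynn, 2015). The new element is a sampling rule that limits how often each set in an arbitrary family of node sets is contacted. We treat adaptive matrices as Huang and Zhao (2024) do.

Our hard instance is a chain in the style of Carmon et al. (2020). Peng et al. (2026) spread each hidden direction over many components to obtain the tight sample lower bound under individual smoothness. We spread it over regions of the network.

### 2.3 Cuts and Routing

Cut and Steiner tree arguments appear in the communication complexity of discrete functions on graphs (Chattopadhyay et al., 2014). For routing we use the hierarchical decomposition of Räcke (2002), randomized rounding (Raghavan and Thompson, 1987) and ball growing (Awerbuch and Peleg, 1990; Linial and Saks, 1993).

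## 3 Preliminaries

### 3.1 Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\log$ has base 2. Distances and diameters are measured in hops in $G$. For $S\subseteq V$, $\partial S$ is the set of edges with exactly one end in $S$. For a vector indexed by nodes or edges, its value on a set is the sum of its entries there. Unless stated otherwise, $O(\cdot)$ hides only absolute constants.

### 3.2 Assumptions

In Problem (2), $\xi$ denotes a uniformly random local sample.

**Assumption 3.1 (Smoothness).** There are constants $L_i>0$ with $\mathbb E_\xi\|\nabla f^i(x;\xi)-\nabla f^i(y;\xi)\|^2\le L_i^2\|x-y\|^2$ for all $x,y$.

**Assumption 3.2 (Sampling Oracle).** In Problem (1), $\nabla f^i(x;\xi)$ has mean $\nabla f^i(x)$ and variance at most $\sigma^2$.

**Assumption 3.3 (Bounded Gap).** The common starting point $x_0=0$ satisfies $F(x_0)-\inf F\le\Delta$.

We write
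$$L=\frac1m\sum_iL_i,\qquad \pi_i=\frac{L_i}{mL},\qquad K=\frac{L\Delta}{\epsilon^2},\qquad \Lambda=\log\frac{2}{\min_i\pi_i},$$
and assume $K\ge1$. Then $F$ is $L$-smooth and $\pi$ is a probability vector. If the $L_i$ are equal, then $\pi(S)=|S|/m$ and $\Lambda=\log(2m)$.

**Assumption 3.4 (Network Protocol).** A protocol runs in synchronous rounds. In each round, a node may query its own oracle for values and gradients, and then send messages of arbitrary content to its neighbors. Its actions depend only on its oracle replies, the messages it has received, and a shared random seed. The graph and the problem parameters are known to all nodes. The numbers of rounds and queries are bounded by some quantity independent of $d$.

The last condition prevents a node from learning its entire loss and sending it in one message. A protocol is **$\epsilon$-accurate** if, on every instance in every dimension, a node outputs $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

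**Assumption 3.5 (Adaptive Matrices).** The matrix $A_t$ used in step $t$ is symmetric, satisfies $A_t\succeq\rho I$ for a fixed $\rho>0$, and depends only on steps $0,\dots,t$.

### 3.3 Two Network Parameters

A **budget** is a vector $N\in[0,\infty)^E$ with $N(\partial S)\ge1$ for all $\emptyset\ne S\subsetneq V$. Allowing one extra message on each edge of a spanning tree always ensures this condition. The **cut functional** of a budget is
$$\Psi(N)=\max\Big\{\Big(\sum_j\frac{\pi(S_j)^2}{N(\partial S_j)^2}\Big)^{1/2}:\ S_j\text{ nonempty and disjoint},\ \pi(S_j)\le\tfrac12\Big\}.\tag{3}$$
The **separation number** of the network is
$$\Gamma=\max\big\{k^{3/2}r\mu:\ \text{there are }k\ge2\text{ sets at pairwise distance}\ge r\ge1,\text{ each with }\pi(S_j)\ge\mu>0\big\}.\tag{4}$$

## 4 Adaptive Token Algorithm

The following heuristic explains the design. A run takes about $K$ steps of length about $\epsilon/L$. If a set $C$ is heard from once every $1/q_C$ steps, its share of the gradient drifts by about $\epsilon\pi(C)/q_C$ in between. Reusing stale gradients would add these errors linearly. Rare unbiased corrections make them add in squares.

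### 4.1 Schedule

A **plan** is a finite indexed family $\mathcal C$ of nonempty node sets, with rates $q_C>0$, such that
$$\sum_{C\in\mathcal C}\frac{\pi(C)^2}{q_C^2}\le1.\tag{5}$$
The sets may overlap. For $t\ge1$, let the *lag* $\tau_t$ be the largest power of two dividing $t$, and put $t^-=t-\tau_t$. For each power of two $\tau\ge1$, define
$$p_i(\tau)=\min\Big\{1,\ \min_{C\ni i:\ q_C\tau<1}\frac{\pi_i}{\pi(C)}(q_C\tau)^{3/2}\Big\}.\tag{6}$$

Let $T=\lceil32K\rceil$. A **schedule** consists of *homes* $h_0,\dots,h_{T-1}$ and *contact sets* $\mathcal S_1,\dots,\mathcal S_{T-1}$. Each home is drawn from $\pi$, and $\mathcal S_t$ contains node $i$ with probability $p_i(\tau_t)$. All these choices are independent. Put
$$Z_C=\#\{t\ge1:\mathcal S_t\cap C\ne\emptyset\}+\#\{t\ge0:h_t\in C\}.$$
The schedule is redrawn until
$$Z_C\le14q_CT+\ln(2|\mathcal C|)\qquad\text{for all }C\in\mathcal C.\tag{7}$$
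It depends only on the shared seed, so drawing it requires no messages.

### 4.2 Local Reports

Let $\bar n=n$ in Problem (2), and $\bar n=\max\{1,\lceil60\sigma^2/(m\epsilon^2)\rceil\}$ in Problem (1). Put
$$B=\sqrt{\bar n}/\|\pi\|,\qquad s(\tau)=\bar n\min\{(\tau/B)^{3/2},(\tau/B)^{1/2}\}.$$
A node $i\in\mathcal S_t$ computes an unbiased estimate $D_t^i$ of $\nabla f^i(x_t)-\nabla f^i(x_{t^-})$. Write $b=s(\tau_t)/p_i(\tau_t)$ and $\delta(\xi)=\nabla f^i(x_t;\xi)-\nabla f^i(x_{t^-};\xi)$.

- In Problem (2) with $\tau_t\ge B$, the node computes the difference exactly.
- Otherwise, if $b\ge1$, it averages $\delta(\xi)$ over $\lceil b\rceil$ fresh independent samples.
- Otherwise, it reports $\delta(\xi)/b$ for one fresh sample with probability $b$, and zero with probability $1-b$.

**Algorithm 1: AdaTour**

1. **Input:** a plan $(\mathcal C,q)$. Draw a schedule satisfying (7).
2. **For** $t=0,\dots,T-1$:
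   - If $t=0$, the token leaves $h_0$, visits every node and returns. It collects $v_0$, the mean of the local gradients at $x_0$. These are exact in Problem (2) and use $\bar n$ samples each in Problem (1). The *record* $(x_0,v_0)$ is left at $h_0$.
   - If $t\ge1$, the token carries $x_t$ from $h_{t-1}$ to the node holding the record $(x_{t^-},v_{t^-})$ and picks that record up. It visits $\mathcal S_t$ and forms
   $$v_t=v_{t^-}+\frac1m\sum_{i\in\mathcal S_t}\frac{D_t^i}{p_i(\tau_t)}.$$
   It then goes to $h_t$ and leaves both $(x_{t^-},v_{t^-})$ and $(x_t,v_t)$ there.
   - Node $h_t$ chooses its own matrix $A_t$ and sets $x_{t+1}=x_t-\frac{\rho}{4L}A_t^{-1}v_t$.
3. **Output:** $x_t$ for a uniformly random $t\in\{0,\dots,T-1\}$, reported by $h_t$.

Each edge traversal is one message of at most four vectors. The adaptive matrices are never transmitted. The order of visits and the routes do not affect the iterates, and we specify them in the proofs.

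## 5 Complexity Analysis

All proofs are in the Appendix.

### 5.1 Convergence and Sample Complexity

**Theorem 5.1.** *Under Assumptions 3.1–3.5, for every plan, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le\epsilon\Big(\frac1{\rho T}\sum_{t<T}\mathbb E\|A_t\|\Big)^{1/2}.$$
*Each node evaluates $O(\bar n+\sqrt{\bar n}\,\|\pi\|K)$ sample gradients in expectation.*

**Remark 5.2.** With $A_t=\rho I$, the algorithm is $\epsilon$-accurate. If $\|A_t\|\le\kappa\rho$, it suffices to replace $\epsilon$ by $\epsilon/\sqrt\kappa$. For equal $L_i$, the sample bounds per node are
$$O\Big(n+\sqrt{\frac nm}\,K\Big)\ \text{ for (2)},\qquad O\Big(1+\frac{\sigma^2}{m\epsilon^2}+\frac K{\sqrt m}+\frac{L\Delta\sigma}{m\epsilon^3}\Big)\ \text{ for (1)}.$$
These match the centralized lower bounds of Peng et al. (2026) and Arjevani et al. (2023), divided by $m$. They hold for every plan, so saving messages costs no samples.

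### 5.2 Feasible Link Budgets

**Theorem 5.3 (Cut condition).** *Let $N$ be a budget on a connected graph. For both problems the following hold.*

*(a) If an $\epsilon$-accurate protocol sends, on every instance, at most $N_e$ messages in expectation over each edge $e$, then*
$$K\Psi(N)=O(\sqrt\Lambda).$$

*(b) There are a plan and routes for which Algorithm 1 always sends at most*
$$O\big(K\Psi(N)\log^{7/2}m+\log^4m\big)\,N_e+O(\log m)$$
*messages over each edge $e$.*

**Remark 5.4.** Suppose the $L_i$ are equal and some $\epsilon$-accurate protocol meets the budget $N$ in expectation. Then AdaTour uses at most $O(\log^4m)N_e+O(\log m)$ messages on every edge simultaneously. Taking $N$ constant shows that the least load on the busiest link is $K\Psi(\mathbf 1)$, up to polylogarithmic factors and an additive polylogarithmic term.

### 5.3 Total Number of Messages

A protocol may use different links on different instances, so the total requires a separate statement.

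**Theorem 5.5.** *On every connected graph, for both problems the following hold.*

*(a) Every $\epsilon$-accurate protocol sends at least $c\,\Gamma K-m$ messages in expectation on some instance, where $c>0$ is absolute.*

*(b) There are a plan and routes for which Algorithm 1 sends $O(m+\Gamma K\log^{11/2}m)$ messages in expectation.*

**Remark 5.6.** Part (b) is compatible with low latency. Every finite metric space with a root has a spanning tree of at most three times the minimum weight that stretches distances from the root by at most two (Khuller et al., 1995). Replace each tour by a broadcast and a summation along such a tree. This preserves the message bound and takes $O(K\operatorname{diam}G)$ rounds. If $G$ supports a mixing matrix with spectral gap $1-\nu$, then $\operatorname{diam}G=O(\log m/\sqrt{1-\nu})$ (Chung et al., 1994). The number of rounds is therefore within a factor $O(\log m)$ of accelerated gossip.

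## 6 Examples

Let the $L_i$ be equal. Table 2 lists the leading terms as $\epsilon\to0$. Rings and tori have side lengths that are powers of two. Constants may depend on the dimension, degree and expansion.

**Table 2.** The busiest link needs $\tilde\Theta(K\Psi(\mathbf 1))$ messages.

| Network | $\Psi(\mathbf 1)$ | Least total number of messages |
|---|---|---|
| Ring | $\Theta(1)$ | $\Theta(mK)$ |
| Torus of dimension 2 | $\Theta(m^{-1/2})$ | $\Omega(\sqrt mK)$ and $O(\sqrt mK\log^{3/2}m)$ |
| Torus of dimension at least 3 | $\Theta(m^{-1/2})$ | $\Theta(\sqrt mK)$ |
| Bounded-degree expander | $\Theta(m^{-1/2})$ | $\tilde\Theta(\sqrt mK)$ |
| $k\ge3$ equal paths joined at a hub | $\Theta(k^{-1/2})$ | $\tilde\Theta(mK/\sqrt k)$ |

**The cut functional.** On a graph of bounded degree, singletons give $\Psi(\mathbf 1)=\Omega(m^{-1/2})$. Conversely, if $|\partial S|\ge c\sqrt{|S|}$ whenever $|S|\le m/2$, then
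$$\Psi(\mathbf 1)^2\le\max\sum_j\frac{|S_j|}{c^2m^2}\le\frac1{c^2m}.$$
This isoperimetric inequality holds for expanders and for tori of dimension at least two (Bollobás and Leader, 1991). On the ring, a half ring gives a constant, and $\Psi(\mathbf 1)\le1$ always holds. In the last graph, every set in (3) has $\pi(S)/|\partial S|\le1/k$, so $\Psi(\mathbf 1)^2\le1/k$. The $k$ paths attain this order. A single cut gives only $1/k$, and singletons give only $m^{-1/2}$.

**The total.** Singletons give $\Gamma\ge\sqrt m$. Opposite quarters of the ring give $\Gamma=\Omega(m)$, and the outer halves of the $k$ paths give $\Gamma=\Omega(m/\sqrt k)$. In (4) we have $\mu\le1/k$, and a walk around a spanning tree shows $kr\le2m$. Hence $\Gamma\le\sqrt{2m\operatorname{diam}G}$, which settles the last two rows. For the torus of dimension $a\ge1$, apply Lemma A.6 to the partitions into cubes of side $2^l$. This gives
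$$\Sigma=O\Big(m^{1/3}\sum_{l:\,1\le 2^l\le m^{1/a}}2^{l(2-a)/3}\Big),$$
and the upper bounds in the first three rows follow.

## 7 Conclusion

We characterized the link budgets and the total number of messages needed for decentralized smooth nonconvex optimization on every network, up to polylogarithmic factors. A single token with local adaptive matrices attains both bounds without extra samples. The method assumes a known, static graph and a shared seed. Removing these assumptions, closing the logarithmic gaps, and counting bits remain open.

## A Appendix

Sums over $\tau$ run over powers of two. We repeatedly use $\sum_{l\ge0}2^{-l/2}<3.5$. We first recall three standard tools.

**Lemma A.1.** *If $Z$ is a sum of independent indicators, then $\Pr(Z>2\mathbb EZ+u)\le e^{-u}$.*

*Proof.* Apply Markov's inequality to $e^Z$, using $\mathbb Ee^Z\le e^{(e-1)\mathbb EZ}$. ∎

**Lemma A.2 (Räcke, 2002).** *Let a connected graph on $m$ nodes have positive capacities $N_e$. There are $H=O(\log m)$ successively finer partitions of $V$, ending in singletons, with the following property. Suppose that in a multiset of node pairs, at most $\theta N(\partial C)$ pairs have exactly one end in $C$, for every part $C$ of every partition. Then one unit of flow can be routed between the ends of every pair, with total flow at most $O(\log^3m)\,\theta N_e$ on each edge $e$.*

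**Lemma A.3.** *For every $r\ge1$, there is a partition of $V$ into parts of diameter at most $2r\log m$, colored with at most $1+\log m$ colors, such that parts of the same color are more than $r$ apart.*

*Proof.* To form one color, start with a pool consisting of all uncolored nodes. Pick a node $i$ in the pool, and let $B_l$ be the set of pool nodes within distance $lr$ of $i$. The least $l\ge0$ with $|B_{l+1}|\le2|B_l|$ is at most $\log m$. Make $B_l$ a part, remove $B_{l+1}$ from the pool, and repeat until the pool is empty. The parts are more than $r$ apart and cover at least half of the initial pool. ∎

### A.1 Convergence Analysis of AdaTour

Let $\Pr_0$ and $\mathbb E_0$ refer to the algorithm with the schedule drawn once, without the test (7).

**Lemma A.4.** *We have $\mathbb E_0Z_C\le7q_CT$, and (7) holds with probability at least $1/2$. Consequently $\mathbb EY\le2\mathbb E_0Y$ for every nonnegative random variable $Y$.*

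*Proof.* Summing (6) over $i\in C$ gives $\Pr_0(\mathcal S_t\cap C\ne\emptyset)\le\min\{1,(q_C\tau_t)^{3/2}\}$. At most $T/\tau$ steps have lag $\tau$, and (5) implies $\pi(C)\le q_C$. Therefore
$$\mathbb E_0Z_C\le q_CT\Big(\sum_{q_C\tau<1}(q_C\tau)^{1/2}+\sum_{q_C\tau\ge1}(q_C\tau)^{-1}\Big)+T\pi(C)\le7q_CT.$$
Lemma A.1 and a union bound give the second claim. The law of Algorithm 1 is $\Pr_0$ conditioned on (7), which gives the third. ∎

**Lemma A.5.** *Let $e_t=v_t-\nabla F(x_t)$. Then*
$$\sum_{t<T}\mathbb E_0\|e_t\|^2\le7L^2\sum_{t<T}\mathbb E_0\|x_{t+1}-x_t\|^2+\frac{15T\sigma^2}{m\bar n},$$
*where the last term is absent in Problem (2).*

*Proof.* Fix $t\ge1$. Write $\tau=\tau_t$, $p_i=p_i(\tau)$, $\delta_i=\nabla f^i(x_t)-\nabla f^i(x_{t^-})$ and $\zeta_t=e_t-e_{t^-}$. Given steps $0,\dots,t-1$, the contributions of different nodes are independent. The vector $\zeta_t$ has conditional mean zero and conditional second moment
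$$\frac1{m^2}\sum_i\Big[\Big(\frac1{p_i}-1\Big)\|\delta_i\|^2+\frac{\operatorname{Var}(D_t^i)}{p_i}\Big].$$
If $\tau<B$, then $\operatorname{Var}(D^i_t)\le L_i^2\|x_t-x_{t^-}\|^2/b$. If $\tau\ge B$, then $b\ge1$, and the variance is at most $4\sigma^2/b$ in Problem (1) and zero in Problem (2). Since $p_ib=s(\tau)$ and $L_i/m=L\pi_i$,
$$\mathbb E_0\|\zeta_t\|^2\le L^2\gamma(\tau)\,\mathbb E_0\|x_t-x_{t^-}\|^2+\mathbf 1_{\tau\ge B}\frac{4\sigma^2}{m\,s(\tau)},\tag{8}$$
where
$$\gamma(\tau)=\sum_i\pi_i^2\Big(\frac1{p_i(\tau)}-1\Big)+\mathbf 1_{\tau<B}\frac{\|\pi\|^2}{s(\tau)}.$$
By (6),
$$\pi_i^2\Big(\frac1{p_i(\tau)}-1\Big)\le\sum_{C\ni i:\ q_C\tau<1}\pi_i\,\pi(C)(q_C\tau)^{-3/2}.$$
Summing over $i$ and $\tau$, and using (5) and $\|\pi\|^2B^2=\bar n$, we obtain
$$\sum_\tau\tau^2\gamma(\tau)\le\sum_C\frac{\pi(C)^2}{q_C^2}\sum_{q_C\tau<1}(q_C\tau)^{1/2}+\sum_{\tau<B}(\tau/B)^{1/2}\le7.\tag{9}$$

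The error $e_t$ is $e_0$ plus the sum of $\zeta_u$ over the positive indices $u$ in the sequence $t,t^-,(t^-)^-,\dots$. These terms are orthogonal martingale differences, so their second moments add.

An index $u$ occurs in this sequence exactly when $u\le t<u+\tau_u$, hence for at most $\tau_u$ values of $t$. Moreover,
$$\|x_u-x_{u^-}\|^2\le\tau_u\sum_{l=u^-}^{u-1}\|x_{l+1}-x_l\|^2,$$
and the intervals $[u^-,u)$ with a given lag are disjoint. By (9), the first terms of (8) therefore contribute at most $7L^2\sum_l\mathbb E_0\|x_{l+1}-x_l\|^2$ in total.

Each sequence contains at most one index of each lag. The second terms of (8) thus contribute at most $14\sigma^2/(m\bar n)$ for each $t$. Finally, $\mathbb E_0\|e_0\|^2\le\sigma^2/(m\bar n)$. Both of these contributions vanish in Problem (2). ∎

**Proof of Theorem 5.1.** Put $\eta=1/(4L)$ and $P_t=\rho A_t^{-1}\preceq I$, and write $\|y\|_t^2=\langle y,P_ty\rangle$. Smoothness gives
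$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|_t^2-\frac\eta2\|v_t\|_t^2+\frac\eta2\|e_t\|_t^2+\frac L2\|x_{t+1}-x_t\|^2.$$
We have $\|e_t\|_t\le\|e_t\|$ and $\|x_{t+1}-x_t\|^2\le\eta^2\|v_t\|_t^2$. Sum over $t$ and apply Lemma A.5. The coefficient of $\sum_t\mathbb E_0\|x_{t+1}-x_t\|^2$ is $-2L+7L/8+L/2<0$. With Lemma A.4, this yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|_t^2\le\frac{16L\Delta}T+\frac{30\sigma^2}{m\bar n}\le\epsilon^2,$$
again without the $\sigma$ term in Problem (2). The first claim follows from $\|y\|^2\le(\|A_t\|/\rho)\|y\|_t^2$ and the Cauchy–Schwarz inequality.

Under $\Pr_0$, a node uses at most $2s(\tau)$ samples in expectation in a step of lag $\tau$. This includes exact reports, since $n\le s(\tau)$ for $\tau\ge B$. Each sample requires two gradient evaluations, and
$$\sum_\tau\frac T\tau s(\tau)\le\frac{7T\bar n}B=7T\sqrt{\bar n}\,\|\pi\|.$$
Adding step 0 and applying Lemma A.4 proves the second claim. ∎

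### A.2 Upper Bounds on Communication

**Proof of Theorem 5.3(b).** The edges with $N_e>0$ form a connected graph. Apply Lemma A.2 to it. For each part $C\ne V$ of each partition, put $C$ into $\mathcal C$ if $\pi(C)\le1/2$, and put $V\setminus C$ into $\mathcal C$ otherwise. A partition has at most one part of mass above $1/2$, so
$$\sum_{C\in\mathcal C}\frac{\pi(C)^2}{N(\partial C)^2}\le2H\,\Psi(N)^2.$$
The rates $q_C=\sqrt{2H}\,\Psi(N)N(\partial C)$ therefore satisfy (5).

Number the nodes so that every part is an interval. The token visits $\mathcal S_t$, and $V$ in step 0, in increasing order. Call a pair of consecutive stops a *trip*. Fix $C\in\mathcal C$, and charge each trip with exactly one end in $C$ to that end.

- The contacted nodes in $C$ form at most two consecutive runs of a tour. They receive at most four charges in each step that contacts $C$.
- The home of a given step receives at most six charges. Two come from the token's arrival and departure, and two from the later collection of each of the at most two records left there. The home $h_0$ has one extra departure but only one record.

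By (7), $T\le33K$ and $N(\partial C)\ge1$, the number of trips separated by $C$ is at most
$$6Z_C+4\le\theta N(\partial C),\qquad\theta=O\big(K\Psi(N)\sqrt{\log m}+\log m\big).$$
A set and its complement separate the same trips. Lemma A.2 thus routes all trips fractionally with flow $\phi_e=O(\log^3m)\theta N_e$ on edge $e$.

For each trip, independently choose a simple path from a path decomposition of its flow. By Lemma A.1, with probability at least $1/2$ every edge is used at most $2\phi_e+\ln(2|E|)$ times. Fix such a choice of paths. It depends only on the schedule, so all nodes know it in advance. ∎

**Lemma A.6.** *Let $\mathcal P_0,\dots,\mathcal P_H$ be partitions of $V$, where $\mathcal P_0$ consists of singletons and $\mathcal P_H=\{V\}$. Suppose the parts of $\mathcal P_l$ have diameter at most $d_l$, with $0=d_0<d_1\le\dots\le d_H$. Delete one part from each partition, and let $\mathcal C$ consist of the remaining parts. For a remaining part $C$ of $\mathcal P_l$, put $d_C=d_{l+1}$. Let*
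$$\Sigma=\sum_{C\in\mathcal C}\big(d_C\,\pi(C)\big)^{2/3}.$$
*Then Algorithm 1 can be run with $O(m+\Sigma^{3/2}K)$ messages in expectation.*

*Proof.* Take $q_C=\Sigma^{1/2}\pi(C)^{2/3}d_C^{-1/3}$. Then (5) holds with equality, and $\sum_Cd_Cq_C=\Sigma^{3/2}$.

Let $Y$ be the set of stops in a step $t\ge1$. Let $c_u(Y)$ be the number of components obtained by joining points of $Y$ at distance at most $u$. By Kruskal's algorithm, the minimum spanning tree of $Y$ in the graph metric has weight
$$\operatorname{mst}(Y)=\int_0^\infty(c_u(Y)-1)\,du.$$
For $u\ge d_l$, the number $c_u(Y)-1$ is at most the number of remaining parts of $\mathcal P_l$ that meet $Y$. Hence
$$\operatorname{mst}(Y)\le\sum_{C\in\mathcal C:\ C\cap Y\ne\emptyset}d_C.$$
The token can reach the record, walk around this tree and go to the next home using at most $4\operatorname{mst}(Y)$ messages. Each home is a stop in at most four steps, and step 0 needs at most $2m$ messages. The total is at most $2m+16\sum_Cd_CZ_C$. Lemma A.4 completes the proof. ∎

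**Proof of Theorem 5.5(b).** Let $H=\lceil\log m\rceil$, and put $d_l=8\cdot2^l\log m$ for $l\ge1$. From $\mathcal P_0$, delete a singleton $C^*$ of largest mass. For $1\le l<H$, apply Lemma A.3 with $r=2^l$ and let $C^*$ be a part of largest mass. Merge $C^*$ with all parts within distance $r$ of it to obtain $\mathcal P_l$. The merged part has diameter at most $6r\log m+2r\le d_l$, and it is the part we delete.

Fix a level $l<H$ and a color, treating $\mathcal P_0$ as a single color with $r=1$. Let $\mu_1\ge\mu_2\ge\cdots$ be the masses of the remaining parts of that color. The first $k$ of them, together with the original $C^*$, are at pairwise distance at least $r$ and have mass at least $\mu_k$ each. By (4), $r\mu_k\le\Gamma(k+1)^{-3/2}$.

Since $d_C=16r\log m$, this color contributes at most $(16\Gamma\log m)^{2/3}\ln m$ to $\Sigma$. There are $O(\log^2m)$ pairs of a level and a color. Thus $\Sigma^{3/2}=O(\Gamma\log^{11/2}m)$, and Lemma A.6 applies. ∎

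### A.3 Lower Bounds on Communication

Both lower bounds follow from one lemma. Its instances have exact local gradients, so they belong to Problem (1) for every $\sigma$ and to Problem (2) for every $n$.

**Lemma A.7.** *Let $S_1,\dots,S_k$ be disjoint nonempty node sets, and let $w_j>0$ satisfy $\sum_jw_j^2=1$. Put*
$$\lambda=\min_j\frac{\pi(S_j)}{w_j},\qquad J=\lfloor c_0\lambda K\rfloor,$$
*where $c_0>0$ is absolute. For every $\epsilon$-accurate protocol, there is a random instance on which the following holds with probability at least $1/2$. The run contains $J$ disjoint time intervals. In each interval, the graph on $V$ formed by the edges that carry a message has a connected component $W$ with*
$$\sum_{j:\ S_j\cap W\ne\emptyset}w_j^2\ge\frac23.\tag{10}$$

*Proof.* Assume $J\ge1$. By subdividing rounds, we may assume that each node makes at most one query per round. Treat the output as a last query. Let $R$ bound the number of rounds, independently of the dimension.

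**Step 1: the instance.** Fix two smooth functions:

- a nonincreasing $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$;
- a bounded odd $\vartheta:\mathbb R\to\mathbb R$ with $0\le\vartheta'\le1$, bounded $\vartheta''$, and $\vartheta(z)=z$ for $|z|\le2$.

For $1\le a\le J$ and $1\le j\le k$, let $z_{a,j}$ be independent uniform unit vectors in $\mathbb R^D$. The dimension $D$ is chosen in Step 3. The variable $x$ consists of blocks $x_{a,j}\in\mathbb R^D$. Put
$$X_a=(x_{a,j})_j,\qquad u_a=(w_jz_{a,j})_j,\qquad g_a(x)=\psi(\|X_a-u_a\|),\qquad g_0=1.$$
Note that $\|u_a\|=1$. Define
$$\Phi_0=\frac12\|x\|^2-2\sum_{a=1}^Jg_a,\qquad\Phi_j=-w_j\sum_{a=1}^Jg_{a-1}\,\vartheta(\langle z_{a,j},x_{a,j}\rangle),\qquad\Phi=\sum_{j=0}^k\Phi_j.$$
Assign to node $i$ the function $\varphi_i=\pi_i\Phi_0+\frac{\pi_i}{\pi(S_j)}\Phi_j$ if $i\in S_j$, and $\varphi_i=\pi_i\Phi_0$ if $i$ lies in none of the sets. Then $\sum_i\varphi_i=\Phi$.

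Each summand indexed by $a$ has a bounded Hessian and involves only $X_{a-1}$ and $X_a$. Separating even and odd $a$ shows that $\Phi_0$ is $O(1)$-smooth and $\Phi_j$ is $O(w_j)$-smooth. Since $\lambda^2\le\sum_j\pi(S_j)^2\le1$, each $\varphi_i$ is $(c_1\pi_i/\lambda)$-smooth for an absolute constant $c_1$. Also $\Phi(0)=0$ and $|\sum_jw_j\vartheta(\langle z_{a,j},x_{a,j}\rangle)|\le\|X_a\|$, so $\Phi\ge-5J/2$.

Set
$$\beta=\frac{12c_1\epsilon}{\lambda L},\qquad f^i(x)=12m\epsilon\beta\,\varphi_i(x/\beta).$$
Then $f^i$ is $L_i$-smooth and $\nabla F(x)=12\epsilon\nabla\Phi(x/\beta)$. The initial gap is at most $360c_1J\epsilon^2/(\lambda L)$, which is at most $\Delta$ for $c_0=1/(360c_1)$.

From now on we use the rescaled variable $x/\beta$. By Markov's inequality, the output satisfies $\|\nabla\Phi\|\le1/4$ with probability at least $2/3$.

**Step 2: a small gradient forces $g_J=1$.** Suppose $\|\nabla\Phi(x)\|\le1/4$. If $\|X_a-u_a\|\le1/2$, then $\|X_a\|\le3/2$. Otherwise $g_a$ vanishes near $x$, so $\nabla_{X_a}\Phi$ differs from $X_a$ by a vector of norm at most one, and $\|X_a\|\le5/4$. Thus every argument of $\vartheta$ lies in its linear range.

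Write $\nabla_{X_a}g_a=-\kappa_a(X_a-u_a)$ with $\kappa_a\ge0$. Then
$$\nabla_{X_a}\Phi=X_a-g_{a-1}u_a+\kappa_a\big(2+\langle u_{a+1},X_{a+1}\rangle\big)(X_a-u_a),$$
with the inner product omitted for $a=J$. The coefficient of the last term is nonnegative. Hence $g_{a-1}=1$ implies $\|X_a-u_a\|\le1/4$, and so $g_a=1$. By induction, $g_J=1$.

**Step 3: a hidden vector cannot cross a silent cut.** Say that a query *opens* $a$ if $\|X_a-u_a\|\le1/2$. Let $R_a$ be the first round in which some query opens $a$, with $R_a=\infty$ if there is none, and put $R_0=0$.

Say that a query *guesses* $z_{a,j}$ if $\langle x_{a,j},z_{a,j}\rangle>\|x_{a,j}\|/2$. By the spherical cap bound, a query independent of $z_{a,j}$ guesses it with probability at most $e^{-D/8}$. A query that does not guess it satisfies
$$\|x_{a,j}-w_jz_{a,j}\|^2\ge\|x_{a,j}\|^2-w_j\|x_{a,j}\|+w_j^2\ge\tfrac34w_j^2.\tag{11}$$

For each $a$ and each $U\subseteq V$, define a modified run $\mathcal R(a,U)$ of $R$ rounds. It uses the same seed and hidden vectors as the real run, with two changes:

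- the function $g_a$ is replaced by zero in all oracle replies;
- from that run's round $R_{a-1}$ onward, all messages from $U$ to $V\setminus U$ are discarded.

If the protocol is undefined on a resulting history, extend it arbitrarily.

Suppose $S_j\subseteq U$. In $\mathcal R(a,U)$, the vector $z_{a,j}$ appears only in the term $g_{a-1}\vartheta(\langle z_{a,j},x_{a,j}\rangle)$, which only nodes of $S_j$ hold. This term vanishes near every query made before round $R_{a-1}$. From that round on, nothing leaves $U$. The following queries are therefore functions of the seed and the other hidden vectors alone:

- all queries in rounds up to and including $R_{a-1}$;
- all queries of nodes outside $U$.

Choose $D$ so that $Jk2^m\,mR\,e^{-D/8}\le1/6$. By a union bound, with probability at least $5/6$ none of these queries guesses $z_{a,j}$, for any $a$, $U$ and $j$ with $S_j\subseteq U$. Intersect this event with the success event of Step 1. The intersection has probability at least $1/2$, and we work on it.

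**Step 4: the intervals.** By Step 2, $R_J<\infty$ in the real run.

Suppose $R_a<\infty$ and $R_a\le R_{a-1}$. The real run agrees with $\mathcal R(a,V)$ through the queries of round $R_a$, because $g_a$ vanishes near all earlier queries. The query that opens $a$ then guesses no $z_{a,j}$. By (11), $\|X_a-u_a\|^2\ge3/4$, a contradiction. Hence $R_0<R_1<\dots<R_J$.

Consider the messages of rounds $R_{a-1},\dots,R_a-1$. Let $W$ be the component containing a node that opens $a$ in round $R_a$. None of these messages crosses $\partial W$. The real run therefore agrees with $\mathcal R(a,V\setminus W)$ through the queries of round $R_a$. It follows that the opening query guesses no $z_{a,j}$ with $S_j\cap W=\emptyset$. By (11),
$$\frac14\ge\|X_a-u_a\|^2\ge\frac34\sum_{j:\ S_j\cap W=\emptyset}w_j^2,$$
which is (10). ∎

**Proof of Theorem 5.3(a).** We first show that for disjoint nonempty sets with $\pi(S_j)\le1/2$ and $N(\partial S_j)\le\theta$,
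$$K\Big(\sum_j\pi(S_j)^2\Big)^{1/2}\le\frac{4\theta}{c_0}.\tag{12}$$
Let $\lambda_0^2=\sum_j\pi(S_j)^2$. If every $\pi(S_j)^2$ is at most $\lambda_0^2/2$, take $w_j=\pi(S_j)/\lambda_0$. Otherwise, replace the family by its heaviest set and that set's complement, each with $w_j=1/\sqrt2$. In both cases $\lambda\ge\lambda_0$, every $w_j^2$ is at most $1/2$, and every set has boundary budget at most $\theta$.

A component satisfying (10) meets at least two of the sets. A message therefore crosses the boundary of every set that it meets. Let $M_e$ be the number of messages sent over $e$. Lemma A.7 gives
$$\theta\ge\sum_jw_j^2\,\mathbb EM(\partial S_j)\ge\frac12\cdot\frac23J.$$
Since $\theta\ge1$, we obtain $c_0\lambda_0K\le J+1\le4\theta$, which is (12).

Now take any family in (3). Its sets with $N(\partial S_j)>K$ contribute at most $1$ to $\sum_jK^2\pi(S_j)^2/N(\partial S_j)^2$. Applying (12) to a single set shows that every set has $N(\partial S_j)\ge c_0K\min_i\pi_i/4$. The remaining sets therefore fall into $O(\Lambda)$ classes of the form $\theta/2<N(\partial S_j)\le\theta$. By (12), each class contributes at most $64/c_0^2$. Hence $K^2\Psi(N)^2=O(\Lambda)$. ∎

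**Proof of Theorem 5.5(a).** Take sets attaining the maximum in (4), with $w_j=k^{-1/2}$. Then $\lambda\ge\mu\sqrt k$.

A component satisfying (10) meets $k'\ge2k/3$ of the sets, and $k'\ge2$. A closed walk around a spanning tree of the component visits all $k'$ sets, so its length is at least $k'r$. The tree therefore has at least $kr/3$ edges, each of which carries a message in that interval. The same argument applied to a spanning tree of $G$ gives $kr\le2m$.

By Lemma A.7, the expected number of messages on the random instance is at least
$$\frac12\cdot J\cdot\frac{kr}3\ge\frac{(c_0\mu\sqrt k\,K-1)\,kr}6\ge\frac{c_0}6\Gamma K-\frac m3.$$
Some fixed instance attains at least this average. ∎
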